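\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bN}{\mathbf N}
\newcommand{\sN}{\mathscr N}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fc}{\mathfrak c}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Matching bounds on the network size in the full error analysis\\ for deep neural networks in fixed dimension}
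\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beck, Jentzen, and Kuckuck gave a full error analysis for learning a Lipschitz function on a compact set $D$ with ReLU networks whose parameters are bounded. They require width and depth at least proportional to the covering number $N$ of $D$ at the scale $\eps$ of the desired accuracy. We determine how far this requirement can be relaxed in a fixed input dimension $d$. Consider networks with $H$ hidden layers of equal width $W$ and parameters in $[-R,R]$, where $W$ and $H$ exceed a constant and $1\le R\le W$. Let $N\le\eps^{-d}$ and $\Delta=\ln(2+\eps^{-d}/N)$. Up to constants which depend only on $d$, these networks reach accuracy of order $\eps$ for all $D\subseteq[0,1]^d$ with covering number at most $N$ and all $1$-Lipschitz functions $D\to[0,1]$ if and only if one of three conditions holds: (A) $N\lesssim WH$; (B) $N\lesssim W^2H$ and $\Delta\lesssim WH^2\ln W$; (C) $N\Delta\lesssim W^2H^2\ln W$. In particular, at $\Delta\asymp WH^2\ln W$ the largest permissible covering number drops abruptly from the order of the number of parameters to the order of the number of neurons. The main new tool is a floating point construction which represents Lipschitz splines with very irregular knots by networks with bounded parameters.
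\end{abstract}

\tableofcontents

\section{Introduction}

An error analysis for a deep learning algorithm starts with the choice of an architecture. The deep neural networks (DNNs) have to be large enough to approximate the target function, and the bounds for the generalization error and the optimization error then deteriorate with their size. It is therefore natural to ask for the smallest architectures for which such an analysis can be carried out.

We study this question for the full error analysis of Beck, Jentzen, \& Kuckuck~\cite{BJK}. Their main result \cite[Theorem~4.5]{BJK} has two notable features. The domain $D\subseteq\R^d$ of the target function is an arbitrary compact set, which influences the architecture only through a covering number $N$. Moreover, the parameters lie in an interval $[-R,R]$ which does not depend on the accuracy. The theorem asks for at least $N$ hidden layers, the first of which has at least $2dN$ neurons. Jentzen \& Welti~\cite{JW} extended the analysis to stochastic gradient descent with random initializations, and Jentzen \& Riekert~\cite{JR} reduced the depth to order $\ln N$.

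The following theorem identifies, up to constants depending on $d$, the architectures of constant width for which a result of this kind is true. More general statements, which allow every $R\ge1$, are given in Section~\ref{sec:overall}.

\begin{theorem}\label{thm:intro}
Let $d\in\N$. For $W,H\in\N$ let $\fd=W(d+1)+(H-1)W(W+1)+W+1$. For $\theta\in\R^{\fd}$ let $\sN^\theta\colon\R^d\to[0,1]$ be the fully connected ReLU network with $H$ hidden layers of width $W$, with weights and biases $\theta$, and with output clipped to $[0,1]$. Then there exists $c\in[1,\infty)$, depending only on $d$, with the following property. Let $W,H\ge c$, $R\in[1,W]$, $\eps\in(0,1]$, $N\in\N\cap[1,\eps^{-d}]$, and put
\begin{equation}\label{eq:kappa}
\Delta=\ln\Bigl(2+\frac{\eps^{-d}}{N}\Bigr),\qquad
\kappa=\min\biggl\{\frac{N}{WH},\ \max\Bigl\{\frac{N}{W^2H},\frac{\Delta}{WH^2\ln W}\Bigr\},\ \frac{N\Delta}{W^2H^2\ln W}\biggr\}.
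\end{equation}
\begin{enumerate}
\item Assume $\kappa\le1/c$. Let $D\subseteq[0,1]^d$ be a non-empty set which is covered by $N$ closed $\ell^1$-balls of radius $\eps$, and let $\varphi\colon D\to[0,1]$ be $1$-Lipschitz for the $\ell^1$-norm. Then there exists $\theta\in[-R,R]^{\fd}$ with
\[
\sup\nolimits_{x\in D}|\sN^\theta(x)-\varphi(x)|\le2\eps .
\]
\item Assume $\kappa\ge c$. Then there exist a set $D\subseteq[0,1]^d$ with $1\le|D|\le N$ and a function $\varphi\colon D\to[0,1]$, $1$-Lipschitz for the $\ell^1$-norm, such that all $\theta\in[-R,R]^{\fd}$ satisfy
\[
\Bigl[\tfrac1{|D|}\textstyle\sum_{x\in D}|\sN^\theta(x)-\varphi(x)|^2\Bigr]^{1/2}>4\eps .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} follows from Theorems~\ref{thm:suff} and~\ref{thm:nec}. The factors $2$ and $4$ are the ratios of the approximation error and of the overall error to the covering radius in \cite[Theorem~4.5]{BJK}. Accordingly, the error bound of that theorem remains valid if $\kappa\le1/c$. If $\kappa\ge c$, then there is a learning problem on which every training algorithm with parameters in $[-R,R]$ fails with probability one (Corollary~\ref{cor:overall}). Little is lost by the assumption $N\le\eps^{-d}$, because the whole cube has covering number of order $\eps^{-d}$, and item~(i) holds without it.

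The number $\Delta$ measures how much information is needed per ball to describe $D$ and $\varphi$. It has order $\ln(2/\eps)$ if, for instance, $N\le\eps^{-d/2}$. By \eqref{eq:kappa}, the boundary between success and failure has three regimes.
\begin{center}
\begin{tabular}{l|l|l}
range of $\Delta$ & critical order of $N$ & for $W\asymp H\asymp\tau$\\ \hline
$\Delta\le H\ln W$ & $W^2H^2\ln(W)/\Delta$ & $\tau^4\ln(\tau)/\Delta$\\
$H\ln W\le\Delta\le c^{-1}WH^2\ln W$ & $W^2H$ (number of parameters) & $\tau^3$\\
$cWH^2\ln W\le\Delta$ & $WH$ (number of neurons) & $\tau^2$
\end{tabular}
\end{center}
The last column refers to the square architectures of \cite[Theorem~1.1]{BJK}, for which \cite{BJK} allows $N$ of order $\tau$. The first transition is gradual, but the second is not: changing $\Delta$ by a constant factor changes the critical $N$ by a factor of order $W$.

Several earlier results concern parts of this picture. For $D=[0,1]^d$ the first row is the super-approximation rate of Yarotsky~\cite{Yarotsky} and Shen et al.~\cite{SYZ22}, which Ou et al.~\cite{OSB} obtained with bounded weights for $d=1$. Sets of a given Minkowski dimension, for which $N$ behaves like a power of $1/\eps$, are treated by Nakada \& Imaizumi~\cite{NI} and Nagler \& Langer~\cite{NL}. Closest to the first row for sparse sets is the memorization theorem of Yang \& Yang~\cite{YY}, which builds on Vardi et al.~\cite{VYS}. It concerns finite sets and does not bound the parameters. The order $W^2H$ in the second row is that of the representation theorem for free knot splines of Daubechies et al.~\cite[Theorem~3.1]{DDFHP}, again without a bound on the parameters. Siegel~\cite{SiegelInt} proved that interpolation at $N$ points with exponentially small separation requires a number of \emph{parameters} of order $N$.

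Our proof for the first row adapts known techniques. The main new point is the extent of the second row. Suppose that a construction uses weights of size $\eps^{-O(1)}$. Replacing them by bounded weights costs depth of order $\ln(1/\eps)/\ln W$, so this route ends at $\ln(1/\eps)\asymp H\ln W$, where the second row only begins. We extend the range of $\ln(1/\eps)$ by a factor of order $WH$ and prove that this factor is optimal. As a by-product we determine the logarithmic order of the distance between Lipschitz free knot splines and DNNs with bounded parameters (Corollary~\ref{cor:spline}).

Theorem~\ref{thm:intro} is a worst-case statement, and its third row concerns extremely small $\eps$. Our constant $c$ grows at least exponentially in $d$, whereas the architecture in \cite{BJK} is polynomial in $d$ for given $N$. We do not claim that the numbers of samples and of random initializations in Corollary~\ref{cor:overall} are optimal.

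Section~\ref{sec:dnn} sets up a calculus for DNNs which keeps track of the size of the weights. Section~\ref{sec:separate} contains the one-dimensional constructions and two lower bounds. Section~\ref{sec:overall} assembles them and returns to the overall error.

\section{Deep neural networks (DNNs)}\label{sec:dnn}

This section fixes notation and collects elementary operations on DNNs. Definition~\ref{def:clipped} is a special case of \cite[Definition~2.8]{BJK}, and Proposition~\ref{prop:lip} is a special case of \cite[Corollary~2.37]{BJK}. Compositions and parallelizations are standard (cf.\ \cite[Section~2.2]{BJK}). Exchanging large weights for additional depth is also a known device (cf.\ \cite{OSB}).

\subsection{Description of DNNs}

We write $\sigma(x)=\max\{x,0\}$, applied componentwise to vectors, and $\fc_{u,v}(x)=\max\{u,\min\{x,v\}\}$. Balls and Lipschitz constants in $\R^d$ refer to the $\ell^1$-norm. A \emph{spline} is a continuous function on an interval which is affine on each of finitely many subintervals, its \emph{pieces}. A \emph{knot} is an interior point at which the slope changes.

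\begin{definition}[DNNs]
A DNN with $L\in\N_0$ hidden layers is a function $\Phi=T_{L+1}\circ\sigma\circ T_L\circ\dots\circ\sigma\circ T_1$ with affine maps $T_k(x)=V_kx+b_k$. The entries of the $V_k$ are its weights and those of the $b_k$ are its biases. Its width is the largest dimension of a layer, including the input and output layers.
\end{definition}

Let $z_k$ be the argument of the $k$-th occurrence of $\sigma$ at the input $0$, and let $\sigma_z(y)=\sigma(z+y)-\sigma(z)$. Then $|\sigma_z(y)|\le|y|$ componentwise, and
\begin{equation}\label{eq:incr}
\Phi(x)-\Phi(0)=(V_{L+1}\circ\sigma_{z_L}\circ V_L\circ\dots\circ\sigma_{z_1}\circ V_1)(x).
\end{equation}
Conversely, for given weights, any vectors $z_1,\dots,z_L$ and $z_{L+1}=\Phi(0)$ are produced by the biases
\begin{equation}\label{eq:bias}
b_1=z_1,\qquad b_k=z_k-V_k\sigma(z_{k-1})\quad(2\le k\le L+1).
\end{equation}

\begin{definition}[Clipped DNNs]\label{def:clipped}
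Given $d,W,H\in\N$, let $\fd$ be as in Theorem~\ref{thm:intro}. For $\theta\in\R^{\fd}$ we write $\sN^\theta=\fc_{0,1}\circ\Phi$, where $\Phi\colon\R^d\to\R$ is the DNN with $H$ hidden layers of dimension $W$ whose weights and biases are the entries of $\theta$.
\end{definition}

\begin{prop}\label{prop:lip}
Let $W\ge d$, $R\ge1$, and $\Lambda=(H+1)(W+1)^{H+1}R^H$. Then all $\theta,\vartheta\in[-R,R]^{\fd}$ satisfy $\sup_{x\in[0,1]^d}|\sN^\theta(x)-\sN^\vartheta(x)|\le\Lambda\|\theta-\vartheta\|_\infty$.
\end{prop}

\subsection{Operations on DNNs}

We postpone all amplification to a single factor in front of the DNN.

\begin{definition}
For $w,L\in\N$ and $B\ge1$ let $\bN(w,L,B)$ be the set of functions $B\Phi$, where $\Phi$ is a DNN of width at most $w$ with at most $L$ hidden layers, weights in $[-1,1]$, and arbitrary biases. Restrictions of such functions to subsets are also said to belong to $\bN(w,L,B)$.
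\end{definition}

These sets increase with each of the three arguments.

\begin{lemma}\label{lem:calc}
The following statements hold whenever the dimensions are compatible.
\begin{enumerate}
\item\label{it:big} A DNN of width $w$ with $L$ hidden layers and weights in $[-B,B]$ belongs to $\bN(w,L,B^{L+1})$.
\item\label{it:scale} If $F\in\bN(w,L,B)$ and $h>0$, then $hF(\cdot/h)\in\bN(w,L,B)$.
\item\label{it:comp} If $F_i\in\bN(w,L_i,B_i)$, then $F_k\circ\dots\circ F_1\in\bN(2w,k+\sum_iL_i,\prod_iB_i)$.
\item\label{it:par} If $F_1,\dots,F_k\in\bN(w,L,B)$, then $(F_1,\dots,F_k)\in\bN(2kw,L,B)$.
\item\label{it:sum} If $F_1,\dots,F_k\in\bN(w,L,B)$ are real-valued, then $\sum_iF_i\in\bN(5w,k(L+1),B)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
For \ref{it:big}, divide all weights by $B$ and $b_k$ by $B^k$. Since $\sigma$ is positively homogeneous, this divides the output by $B^{L+1}$. For \ref{it:scale}, multiply all biases by $h$.

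A vector $y$ can be passed through a hidden layer as $(\sigma(y),\sigma(-y))$ without enlarging any weight. For \ref{it:comp}, use \ref{it:scale} to move the factors $B_i$ to the front, and insert such a layer between consecutive DNNs. For \ref{it:par}, equalize the depths with such layers and place the DNNs side by side. For \ref{it:sum}, evaluate the DNNs $F_i/B$ one after another, and pass the input and the partial sum along in this way.
\end{proof}

In what follows $w,L\ge2$ are integers and $B\ge wL$ is a real number. We call a function \emph{admissible} if it belongs to $\bN(O(w),O(L),B^{O(1)})$. The implied constants in a conclusion depend only on those in the hypotheses and, in Section~\ref{sec:overall}, on $d$. They never depend on $w$, $L$, or $B$. A bound for a coefficient or a slope is a bound for its absolute value.

\begin{cor}\label{cor:adm}
The following functions are admissible:
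\begin{enumerate}
\item compositions, tuples, maxima, minima, and linear combinations with coefficients bounded by $B^{O(1)}$ of $O(1)$ admissible functions;
\item sums of $O(L)$ real-valued DNNs of width $O(w)$ with $O(1)$ hidden layers and weights bounded by $B^{O(1)}$;
\item splines with $O(wL)$ knots and slopes bounded by $B^{O(1)}$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:adm}]
The first two items follow from Lemma~\ref{lem:calc} and $\max\{x,y\}=x+\sigma(y-x)$. For the third, write the spline as $\alpha+\beta t+\sum_ka_k\sigma(t-t_k)$ and split the sum into groups of at most $w$ terms.
\end{proof}

We use Corollary~\ref{cor:adm} without further reference. In particular, if $F$ and $h\ge0$ are admissible, then so is $\fc_{-h,h}(F)$. This function equals $F$ where $|F|\le h$ and vanishes where $h=0$.

\subsection{DNNs with bounded parameters}

\begin{lemma}\label{lem:norm}
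Let $C,W,H\in\N$ and $R\ge1$ satisfy $W\ge Cw$ and $H\ge4CL$. Let $F\colon[0,1]^d\to[0,1]$ belong to $\bN(Cw,CL,(wR)^{CL})$. Then there exists $\theta\in[-R,R]^{\fd}$ with $\sN^\theta=F$ on $[0,1]^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Write $F=(wR)^{CL}\Phi$, where $\Phi$ has $\ell\le CL$ hidden layers, width at most $W$, and weights in $[-1,1]$. For $x\in[0,1]^d$ the argument of $\sigma_{z_k}$ in \eqref{eq:incr} has entries in $[-W^k,W^k]$. On such arguments $\sigma_{z_k}$ does not change if the entries of $z_k$ are clipped to $[-W^k,W^k]$. By \eqref{eq:bias} and $|\Phi(0)|\le1$ we may therefore assume that all biases are bounded by $2W^{\ell+1}$.

Divide $V_1$ and all biases by $2W^{\ell+1}$. This gives a DNN with parameters in $[-1,1]$ which computes $F/S\ge0$ on $[0,1]^d$, where
\[
S=2W^{\ell+1}(wR)^{CL}\le(WR)^{2CL+2}\le(WR)^{H-\ell}.
\]
Replace its output neuron by a hidden layer of $W$ copies of that neuron. Append $H-\ell$ affine maps with zero biases in which every weight equals $S^{1/(H-\ell)}/W\le R$. Finally, fill up the first $\ell$ hidden layers with neurons whose parameters vanish.
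\end{proof}

We apply this with $w=\lfloor W/C\rfloor$ and $L=\lfloor H/(4C)\rfloor$. If $W$ and $H$ are large in terms of $C$, then
\begin{equation}\label{eq:wL}
w\ge\max\{2,\sqrt W,W/(2C)\}\qquad\text{and}\qquad L\ge\max\{2,H/(8C)\}.
\end{equation}

\section{Separate analyses of constructions and obstructions}\label{sec:separate}

Section~\ref{sec:spline} treats splines, Section~\ref{sec:step} treats step functions, and Section~\ref{sec:lower} contains the lower bounds. The central result is Theorem~\ref{thm:spline}.

Lemma~\ref{lem:single} uses the known idea that one neuron in the second layer can produce a knot in each of many blocks (cf.\ \cite{DDFHP,SYZ19}). The last case of Proposition~\ref{prop:step} rests on bit extraction, which goes back to Bartlett et al.~\cite{BMM,BHLM}. It combines the blockwise storage of positions and values in \cite{VYS,YY}, the coding of increments in Siegel~\cite{SiegelSob}, and a digit expansion with gaps as in Siegelmann \& Sontag~\cite{SS}. Lemma~\ref{lem:volume} is a standard entropy argument (cf.\ \cite{OB}).

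\subsection{DNN representations for splines}\label{sec:spline}

\subsubsection{Splines with a single scale}

\begin{lemma}\label{lem:single}
Let $1\le Q\le B^{O(1)}$. Let $G\colon[0,Q]\to\R$ be a spline with $O(w^2L)$ knots, of which $O(w)$ lie in any closed interval of length one. Assume that $G(0)$ and the slopes of $G$ are bounded by $B^{O(1)}$. Then the function
\[
(u,tu)\mapsto uG(t),\qquad u\ge0,\quad t\in[0,Q],
\]
is admissible. In particular, $G$ is admissible.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
It suffices to write $G$ as a sum of $O(L)$ DNNs of width $O(w)$ with $O(1)$ hidden layers whose weights \emph{and biases} are bounded by $B^{O(1)}$. Indeed, we can then pass $u$ through all layers and replace every bias $b$ by $bu$.

Write $G(t)=G(0)+a_0t+\sum_ka_k\sigma(t-t_k)$ with increasing knots $t_k$. We split the sum in three steps. First, we split it by the residue of $k$ modulo a suitable constant, so that within each part $t_{k+w}-t_k\ge1$ after renumbering. Second, we cut each part into blocks of $w$ consecutive terms and separate the even from the odd blocks. Third, we form groups of at most $w$ blocks. After padding with zero coefficients, this leaves $O(L)$ sums of the form
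\[
\sum_{i}G_i,\qquad G_i(t)=\sum_{j=1}^wa_{ij}\sigma(t-t_{ij}).
\]
Here $i$ takes at most $w$ values and the intervals $I_i=[\min_jt_{ij}-\frac14,\max_jt_{ij}+\frac14]$ have mutual distance at least $\frac12$.

Fix one such sum. Let $\ell_i$ be the affine function which agrees with $G_i$ at the endpoints of $I_i$. Let $\bar G_i$ equal $\ell_i$ on $I_i$ and $G_i$ elsewhere. Then $\sum_i\bar G_i$ has at most $2w$ knots and is computed by one hidden layer. Moreover,
\[
|G_i(t)-\bar G_i(t)|\le h_i(t):=2\Bigl[\textstyle\sum_j|a_{ij}|\Bigr]\dist(t,\R\setminus I_i).
\]
For $j\in\{1,\dots,w\}$ let $P_j$ be the spline which equals $t_{ij}$ on $I_i$ for every $i$, is affine between these intervals, and is constant beyond them. Its slopes are bounded by $2Q$. All $P_j$ are affine combinations of the same at most $2w$ neurons. Hence the functions
\[
F_i(t)=\sum_{j=1}^wa_{ij}\sigma\bigl(t-P_j(t)\bigr)-\ell_i(t)
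\]
are computed simultaneously by two hidden layers of width $O(w)$. On $I_i$ we have $F_i=G_i-\bar G_i$. Therefore $G_i-\bar G_i=\fc_{-h_i,h_i}(F_i)$ on all of $\R$, and each of these clippings takes $O(1)$ further neurons. All weights and biases which occur are bounded by $B^{O(1)}$.
\end{proof}

\subsubsection{Splines with many scales}

The next lemma evaluates one of $O(wL)$ splines at an argument $z$ which ranges over $O(wL)$ orders of magnitude in base $B$. The index $i$ of the spline is supplied in the form $iz$. All other discrete data are likewise carried as multiples of a quantity of size at most $Bz$, so that no large amplification is needed. The neurons which determine the order of magnitude of $z$ are shared by all the splines, and coefficients are stored as a mantissa and an exponent.

\begin{lemma}\label{lem:multi}
Let $I,m\in\N$ satisfy $I=O(wL)$ and $2\le m=O(wL)$. Let $g_0,\dots,g_{I-1}\colon[0,1]\to\R$ be $1$-Lipschitz splines with $g_i(0)=0$. Assume that each $g_i$ has $O(w)$ knots and no knot in $(0,B^{-m})$. Then the function
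\[
(z,iz)\mapsto g_i(z),\qquad z\in[0,1],\quad i\in\{0,\dots,I-1\},
\]
is admissible.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
Let $a=(a_0,\dots,a_J)$ have $O(wL)$ entries bounded by $B^{O(1)}$. The function
\[
S_a(u,y,v)=\sum_{j=0}^Ja_j\,\sigma\bigl(v-|y-ju|\bigr)
\]
is admissible and satisfies
\begin{equation}\label{eq:gate}
S_a(u,ju,v)=a_jv\qquad\text{for } j\in\{0,\dots,J\},\ 0\le v\le u.
\end{equation}
In particular, $iv$ is an admissible function of $(z,iz,v)$ for $0\le v\le z$.

Let $s_{-1}=0$ and $s_\ell=B^{\ell-m}$ for $\ell\in\{0,\dots,m\}$, and call these points nodes. For $\ell\ge0$ let $\psi_\ell$ be affine between consecutive nodes, equal to $s_\ell$ at $s_\ell$, and zero at the other nodes. Then $\psi_\ell$ is $2$-Lipschitz and $0\le\psi_\ell(z)\le z$. The piecewise linear interpolant of $g_i$ at the nodes is
\begin{equation}\label{eq:interp}
\bar g_i=\sum_{\ell=0}^m\frac{g_i(s_\ell)}{s_\ell}\,\psi_\ell .
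\end{equation}
We compute $\bar g_i(z)$ and $g_i(z)-\bar g_i(z)$ separately.

\emph{Step 1: the interpolant.} We treat the even and the odd terms of \eqref{eq:interp} separately, so fix a parity. At most one index $\ell$ of this parity satisfies $\psi_\ell(z)\ne0$. Let $\ell$ be this index, or any index of this parity if there is none, and put $u=\psi_\ell(z)$. We have to compute $ug_i(s_\ell)/s_\ell$.

The numbers $u$ and $\ell u$ are the sums of $\psi_j(z)$ and of $j\psi_j(z)$ over all $j$ of the given parity. They are thus admissible functions of $z$. By \eqref{eq:gate} we also obtain $iu$, and hence $ku$ for $k=(m+1)i+\ell$.

Let $t\mapsto\alpha_kt+\beta_k$ be the affine function which agrees with $g_i$ immediately to the left of $s_\ell$. Let $\lambda_k$ be the least $\lambda\in\{0,\dots,\ell\}$ such that $g_i$ has no knot in $[s_\lambda,s_\ell)$. Then $g_i(t)=\alpha_kt+\beta_k$ on $[s_{\lambda_k},s_\ell]$. As $|\alpha_k|\le1$ and $|g_i(t)|\le t$, the number $\mu_k=\beta_k/s_{\lambda_k}$ lies in $[-2,2]$. We have
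\begin{equation}\label{eq:float}
u\,\frac{g_i(s_\ell)}{s_\ell}=\alpha_ku+B^{-(\ell-\lambda_k)}\mu_ku .
\end{equation}

Define the triple $(\alpha_k,\mu_k,\lambda_k)$ in this way for all $k\in\{0,\dots,(m+1)I-1\}$. For fixed $i$ it does not change from $\ell$ to $\ell+1$ unless $g_i$ has a knot in $[s_\ell,s_{\ell+1})$. As a function of $k$ it therefore changes only $O(wI)=O(w^2L)$ times. Lemma~\ref{lem:single}, applied to the linear interpolants of its three components, gives $\alpha_ku$, $\mu_ku$, and $\lambda_ku$ as admissible functions of $(u,ku)$. With $a_j=2B^{-j}$ for $j\in\{0,\dots,m\}$, the last term of \eqref{eq:float} equals
\[
S_a\bigl(u,\ell u-\lambda_ku,\tfrac12\sigma(\mu_ku)\bigr)-S_a\bigl(u,\ell u-\lambda_ku,\tfrac12\sigma(-\mu_ku)\bigr)
\]
by \eqref{eq:gate}. Hence $\bar g_i(z)$ is an admissible function of $(z,iz)$.

\emph{Step 2: the remainder.} The function $r_i=g_i-\bar g_i$ is $2$-Lipschitz and vanishes on $[0,s_0]$ and at all nodes. Let $u_\ell=s_\ell-s_{\ell-1}$. Define $G\colon[0,mI]\to\R$ by
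\[
G(mi+\ell-1+t)=r_i(s_{\ell-1}+tu_\ell)/u_\ell,\qquad 0\le i<I,\quad 1\le\ell\le m,\quad t\in[0,1].
\]
This is a $2$-Lipschitz spline which vanishes at the integers. It vanishes on the whole unit interval belonging to $(i,\ell)$ unless $g_i$ has a knot in $(s_{\ell-1},s_\ell)$. So $G$ has $O(w^2L)$ knots, of which $O(w)$ lie in any interval of length one, and Lemma~\ref{lem:single} applies to it.

Fix a parity again, and let $Z$ be the union of the disjoint intervals $[s_{\ell-1},s_\ell]$ with $\ell\ge1$ of this parity. On each of them put
\[
u(z)=u_\ell,\qquad y(z)=(\ell-1)u_\ell+z-s_{\ell-1}.
\]
Extend $u$ and $y$ affinely between these intervals and by constants beyond them. The resulting splines have $O(m)$ knots and slopes bounded by $2mB$, so they are admissible. For $z\in Z$ we have $u(z)/B\le z$, so \eqref{eq:gate} provides $iu(z)$. Also
\[
r_i(z)=u(z)\,G\Bigl(\frac{m\,iu(z)+y(z)}{u(z)}\Bigr)\qquad\text{for }z\in Z.
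\]
By Lemma~\ref{lem:single} there is thus an admissible $F\colon\R^2\to\R$ with $F(z,iz)=r_i(z)$ for $z\in Z$. With $h(z)=2\dist(z,\R\setminus Z)$ we obtain $\fc_{-h(z),h(z)}(F(z,iz))=r_i(z)\one_Z(z)$ for all $z\in[0,1]$. Adding the two parities gives $r_i(z)$.
\end{proof}

\begin{theorem}\label{thm:spline}
Let $f\colon[0,1]\to\R$ be a spline with slopes bounded by $B^{O(1)}$ and with $O(w^2L)$ pieces, each of length at least $B^{-O(wL)}$. Then $f$ is admissible.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:spline}]
After division by $B^{O(1)}$ we may assume that $f$ is $\frac12$-Lipschitz. Choose $0=c_0<\dots<c_I=1$ with $I=O(wL)$ such that each $[c_i,c_{i+1}]$ is a union of at most $w$ pieces. Let $e_i=(c_i+c_{i+1})/2$. The piecewise linear interpolant of $f$ at the points $c_i$ and $e_i$ is admissible. Subtracting it leaves a $1$-Lipschitz spline $g$ which vanishes at these points.

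Let $Z=\bigcup_i[c_i,e_i]$. We show that $g\one_Z$ is admissible. The other half of $g$ is then handled by the reflection $x\mapsto1-x$.

Let $g_i(z)=g(c_i+z)$ for $0\le z\le e_i-c_i$, and let $g_i(z)=0$ for $e_i-c_i\le z\le1$. Every knot of $g_i$ is at least half the length of a piece of $f$. So the $g_i$ satisfy the hypotheses of Lemma~\ref{lem:multi} for some $m=O(wL)$. Let $F\colon\R^2\to\R$ be admissible with $F(z,iz)=g_i(z)$.

Put $h_j(x)=\dist(x,\R\setminus[c_j,c_{j+1}])$. The splines $\sum_jh_j$ and $\sum_jjh_j$ are admissible. On $[c_i,e_i]$ they equal $x-c_i$ and $i(x-c_i)$. With $h(x)=\dist(x,\R\setminus Z)$ we conclude that
\[
g\one_Z=\fc_{-h,h}\Bigl(F\bigl(\textstyle\sum_jh_j,\sum_jjh_j\bigr)\Bigr).\qedhere
\]
\end{proof}

\subsection{DNN representations for step functions}\label{sec:step}

Let $S=\{p_1<\dots<p_k\}\subseteq\N_0$ and $g\colon S\to\Z$. We define $\tilde g(x)=g(\lfloor x\rfloor)$ for $x\in S+[0,1-\frac1w]$. The \emph{variation} of $g$ is $|g(p_1)|+\sum_{j<k}|g(p_{j+1})-g(p_j)|$.

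\begin{prop}\label{prop:step}
Assume $B\ge w^L$. Let $n,A\in\N$ with $A\ge2$, let $S\subseteq\{0,\dots,nA\}$ satisfy $1\le|S|\le n$, and let $g\colon S\to\Z$. Then $\tilde g$ is admissible in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $n=O(wL)$ and $g$ is $O(1)$-Lipschitz.
\item $n=O(w^2L)$, $\ln A=O(wL\ln B)$, and $g$ is $O(1)$-Lipschitz.
\item $n\ln A=O(w^2L^2\ln w)$, $\ln A=O(L\ln w)$, and $g$ has variation at most $nA$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
In cases (a) and (b), extend $\tilde g$ to $[0,nA+1]$ affinely across the gaps and by constants at the ends. This gives a spline with at most $2n+1$ pieces, each of length at least $1/w$, and with slopes $O(w)$. Case (a) is now immediate. Case (b) follows from Theorem~\ref{thm:spline} after rescaling to $[0,1]$ by Lemma~\ref{lem:calc}\ref{it:scale}.

In case (c), $g$ is a difference of two non-decreasing functions with values in $\{0,\dots,nA\}$. We may therefore assume that $g$ is such a function.

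\emph{Step 1: short steps.} We can write
\begin{equation}\label{eq:stairs}
\tilde g(x)=\sum_kb_k\one_{\{x\ge a_1+\dots+a_k\}}
\end{equation}
with at most $n$ steps $(a_k,b_k)\in\N_0^2$ which satisfy $\sum_ka_k\le nA$ and $\sum_kb_k\le nA$. Replace a step $(a,b)$ by $\lfloor a/(A-1)\rfloor$ steps $(A-1,0)$, followed by the step formed by the remainders of $a$ and $b$ modulo $A-1$, followed by $\lfloor b/(A-1)\rfloor$ steps $(0,A-1)$. Then \eqref{eq:stairs} holds with at most $5n$ steps, all in $\{0,\dots,A-1\}^2$.

\emph{Step 2: encoding.} Put
\[
(j,r)=\begin{cases}(1,\,2\lceil\log_wA\rceil)&\text{if }A^4>w,\\ (\lfloor\frac14\log_Aw\rfloor,\,1)&\text{if }A^4\le w.\end{cases}
\]
In both cases $r/j\le8\ln A/\ln w$ and $r=O(L)$. Group $j$ consecutive steps into a \emph{segment} and $\lceil L/r\rceil$ consecutive segments into a \emph{block}, padding with steps $(0,0)$. The number of blocks is at most $1+5nr/(jL)=O(w^2L)$.

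We describe each segment by $r$ digits from $\{0,\dots,w-1\}$. If $A^4>w$, these are the base $w$ digits of the two entries of its only step. If $A^4\le w$, the only digit is the number $e\in\{0,\dots,A^{2j}-1\}$ of the segment in a fixed list of all possible segments. A block with digits $e_1,e_2,\dots$ is encoded as
\[
\gamma=\sum_\nu2e_\nu(2w)^{-\nu}\in[0,1).
\]
Then $2w\gamma=2e_1+\gamma'$, where $\gamma'\in[0,1)$ encodes the remaining digits. Let $\chi$ be a $1$-Lipschitz spline with at most $2w$ knots which equals $e$ on $[2e,2e+1]$ for $e\in\{0,\dots,w-1\}$. Then $e_1=\chi(2w\gamma)$. So the map $\gamma\mapsto(e_1,\gamma')$ belongs to $\bN(O(w),O(1),w^{O(1)})$.

\emph{Step 3: finding the block.} Let $P_i$ and $Q_i$ be the sums of the $a_k$ and of the $b_k$ over all steps before block $i$, and let $\gamma_i$ encode block $i$. Given $x$, let $i$ be the last block with $P_i\le\lfloor x\rfloor$. In \eqref{eq:stairs} the earlier blocks contribute $Q_i$ and the later blocks contribute nothing.

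As a function of $\lfloor x\rfloor\in\{0,\dots,nA\}$, the triple $(P_i,\gamma_i,Q_i)$ changes $O(w^2L)$ times. Interpolate its components affinely over the intervals $(p-\frac1w,p)$, $p\in\N$. Since $nA\le w^{O(L)}$, Lemma~\ref{lem:single} applies to the resulting splines. Thus the initial state
\[
(\xi,\gamma,v)=(x-P_i,\gamma_i,Q_i)
\]
is an admissible function of $x\in S+[0,1-\frac1w]$.

\emph{Step 4: decoding.} We perform $\lceil L/r\rceil$ rounds. A round removes from $\gamma$ the $r$ digits of the next segment $(a'_1,b'_1),\dots,(a'_j,b'_j)$. It adds $\sum_kb'_k\one_{\{\xi\ge a'_1+\dots+a'_k\}}$ to $v$ and then subtracts $\sum_ka'_k$ from $\xi$. Throughout we have $\xi\in\Z+[0,1-\frac1w]$, and after the last round $v=\tilde g(x)$. We claim that a round belongs to $\bN(O(w),O(r),w^{O(r)})$.

If $A^4>w$, we assemble $a'_1$ and $b'_1$ by Horner's rule while the digits are removed. As $b'_1\le w^{r-1}$,
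\[
b'_1\one_{\{\xi\ge a'_1\}}=\sigma\bigl(b'_1-w^r\sigma(a'_1-\xi)\bigr).
\]
If $A^4\le w$, let $e$ be the removed digit and let $\bar\xi=\fc_{-1,A^j-1}(\xi)$. Since $j(A-1)\le A^j-1$, both updates are determined by $e$ and $\lfloor\bar\xi\rfloor$. They are hence determined by the integer part of
\[
y=(A^j+1)e+\bar\xi\in\Z+[0,1-\tfrac1w].
\]
This integer part takes at most $A^{2j}(A^j+1)\le w$ values, and both updates are bounded by $w$. So they are given by splines in $y$ with at most $2w$ knots and slopes bounded by $w^2$. This proves the claim.

By Lemma~\ref{lem:calc}\ref{it:comp}, the composition of all rounds belongs to $\bN(O(w),O(L),w^{O(L)})$. It is admissible because $B\ge w^L$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

For a non-empty finite set $D$ we write $\|f\|_D=[\frac1{|D|}\sum_{x\in D}|f(x)|^2]^{1/2}$.

\subsubsection{Counting scales}

\begin{lemma}\label{lem:scales}
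Let $W\ge2$, $H,U\in\N$, $R\ge1$, $S=(WR)^{H+1}$, and $\rho=1/(12S^2)$. Let
\[
D=\{0\}\cup\{\rho^j,\rho^j/2\colon j=0,\dots,U\},\qquad
\varphi(0)=\varphi(\rho^j)=\tfrac14,\qquad\varphi(\rho^j/2)=\tfrac14(1+\rho^j).
\]
Then $|D|=2U+3$ and $\varphi$ is $1$-Lipschitz. Let $\Phi\colon\R\to\R$ be a DNN of width at most $W$ with $H$ hidden layers, at most $U$ hidden neurons, weights in $[-R,R]$, and arbitrary biases. Then
\[
\max_{x\in D}|\fc_{0,1}(\Phi(x))-\varphi(x)|\ge\rho^U/16 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
The difference quotients of $\varphi$ between neighboring points have modulus $\frac12$ or $1/(2-4\rho)$, so $\varphi$ is $1$-Lipschitz. Suppose that the last claim fails. As $\varphi$ takes values in $[\frac14,\frac12]$, the clipping is then inactive on $D$, and $|\Phi-\varphi|<\rho^U/16$ on $D$.

The $U+1$ intervals $(S\rho^{j+1},S\rho^j]$, $j\in\{0,\dots,U\}$, are disjoint. The vectors $z_1,\dots,z_H$ in \eqref{eq:incr} have at most $U$ entries altogether. So there is $j$ such that, with $a=\rho^j$ and $\eta=S\rho a$, every such entry $z$ satisfies $|z|>Sa$ or $|z|\le\eta$.

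For $x\in[0,a]$ all arguments $y$ of the functions $\sigma_z$ in \eqref{eq:incr} satisfy $|y|\le Sa$. For these arguments
\[
\sigma_z(y)=y\one_{\{z>0\}}\quad\text{if }|z|>Sa,\qquad\qquad|\sigma_z(y)-\sigma(y)|\le\eta\quad\text{if }|z|\le\eta .
\]
In \eqref{eq:incr} replace $\sigma_z$ by $y\mapsto y\one_{\{z>0\}}$ in the first case and by $\sigma$ in the second. The new activation functions are positively homogeneous, so the new right-hand side equals $\alpha x$ on $[0,a]$ for some $\alpha\in\R$. They are also $1$-Lipschitz. Hence the largest change $\delta_k$ of an output of layer $k$ satisfies $\delta_k\le WR\,\delta_{k-1}+\eta$ with $\delta_0=0$. For $x\in[0,a]$ this gives
\[
|\Phi(x)-\Phi(0)-\alpha x|\le\eta\sum_{k=1}^H(WR)^k\le S\eta=a/12 .
\]
Therefore $|\Phi(0)-2\Phi(a/2)+\Phi(a)|\le a/4$, whereas $\varphi(0)-2\varphi(a/2)+\varphi(a)=-a/2$. At one of the three points we thus have $|\Phi-\varphi|\ge a/16\ge\rho^U/16$, a contradiction.
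\end{proof}

Lemma~\ref{lem:scales} shows that the minimal piece length in Theorem~\ref{thm:spline} has the right order. With unrestricted parameters the quantity $E$ in the next result would vanish, by \cite[Theorem~3.1]{DDFHP}.

\begin{cor}\label{cor:spline}
There is an absolute constant $c$ with the following property. Let $d=1$, $W,H\ge c$, $R\ge1$, and $2WH+2\le n\le W^2H/c$. Let $E$ be the supremum of
\[
\inf\nolimits_{\theta\in[-R,R]^{\fd}}\sup\nolimits_{x\in[0,1]}|\sN^\theta(x)-f(x)|
\]
over all $1$-Lipschitz splines $f\colon[0,1]\to[0,1]$ with at most $n$ pieces. Then
\[
(WR)^{-cWH^2}\le E\le(WR)^{-WH^2/c}.
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:spline}]
For the lower bound, take the linear interpolant of $\varphi$ in Lemma~\ref{lem:scales} with $U=WH$. For the upper bound, let $B=(wR)^L$ and suppose that $f$ has at most $w^2L$ pieces. Its interpolant on the uniform grid of mesh $1/\lceil B^{wL}\rceil$ has at most $2w^2L$ pieces and is within $B^{-wL}$ of $f$. By Theorem~\ref{thm:spline} it belongs to $\bN(Cw,CL,B^C)$ for an absolute constant $C\in\N$. Lemma~\ref{lem:norm} and \eqref{eq:wL} now give the claim.
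\end{proof}

\subsubsection{Comparing volumes}

\begin{lemma}\label{lem:volume}
Let $W\ge d$, $R\ge1$, $\eps\in(0,1]$, $J\in\N$, and $D=\{0,\frac1J,\dots,\frac{J-1}J\}^d$. Assume that for every $1$-Lipschitz $\varphi\colon D\to[0,1]$ there is $\theta\in[-R,R]^{\fd}$ with $\|\sN^\theta-\varphi\|_D\le4\eps$. Then, with $\Lambda$ as in Proposition~\ref{prop:lip},
\[
J^d\ln\Bigl(\frac1{21\eps J}\Bigr)\le\fd\ln\Bigl(\frac{2R\Lambda}\eps\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $n=J^d$. Every function $D\to[0,1/J]$ is $1$-Lipschitz, and these functions form a cube of volume $J^{-n}$ in $\R^n$. The set $[-R,R]^{\fd}$ is covered by at most $(2R\Lambda/\eps)^{\fd}$ cubes of side $2\eps/\Lambda$ with centers in $[-R,R]^{\fd}$. By Proposition~\ref{prop:lip} and the hypothesis, $[0,1/J]^n$ is covered by equally many Euclidean balls of radius $5\eps\sqrt n$. Each of these balls has volume at most $(5\eps\sqrt{2\pi e})^n\le(21\eps)^n$.
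\end{proof}

\section{Overall analysis}\label{sec:overall}

We now pass to $d$ dimensions and combine the results of Section~\ref{sec:separate}. The reduction to one dimension uses two known devices: a projection which separates a finite set (cf.\ \cite{VYS}), and a median which removes the errors near cell boundaries (cf.\ \cite{LSYZ,SiegelSob}). The estimates for the generalization error and the optimization error in Section~\ref{sec:error} are taken from \cite{BJK}. Throughout, $\Delta$ is defined by \eqref{eq:kappa}. Note that
\begin{equation}\label{eq:Delta}
\Delta\ge\ln2\qquad\text{and}\qquad\ln(1/\eps)\le\Delta+\ln N.
\end{equation}

\subsection{Sufficient conditions}

\begin{theorem}\label{thm:suff}
For every $d\in\N$ there exists $c\ge d$ with the following property. Let $W,H\ge c$, $R\ge1$, $\eps\in(0,1]$, and $N\in\N$ satisfy one of the conditions
\begin{enumerate}[label=(\Alph*)]
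\item $cN\le WH$,
\item $cN\le W^2H$ and $c\Delta\le WH^2\ln(WR)$,
\item $cN\Delta\le W^2H^2\ln W$.
\end{enumerate}
Let $\emptyset\ne D\subseteq[0,1]^d$ be covered by $N$ closed balls of radius $\eps$, and let $\varphi\colon D\to[0,1]$ be $1$-Lipschitz. Then there exists $\theta\in[-R,R]^{\fd}$ with $\sup_{x\in D}|\sN^\theta(x)-\varphi(x)|\le2\eps$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $w\ge2d+1$, $L\ge2$, and $B=(wR)^L$. Assume one of the conditions
\[
\text{(a) }N\le wL,\qquad\text{(b) }N\le w^2L\text{ and }\Delta\le wL\ln B,\qquad\text{(c) }N\Delta\le w^2L^2\ln w .
\]
We construct an admissible $F\colon\R^d\to[0,1]$ with $|F-\varphi|\le2\eps$ on $D$, where the implied constants depend only on $d$. Lemma~\ref{lem:norm} and \eqref{eq:wL} then give the theorem for $c$ large enough.

In case (c) we may assume $\Delta\le L\ln w$. Indeed, if $L\ln w<\Delta\le wL^2\ln w$, then (c) implies (b). If $\Delta>wL^2\ln w$, then (c) implies (a).

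\emph{Step 1: discretization.} Let $h=\eps/d$, $q=\lfloor1/h\rfloor+2$, and $n=(2d+1)^dN$. Fix $s\in\{0,\dots,2d\}$ and put
\[
\xi^s(x)=\frac xh+\frac s{2d+1}(1,\dots,1),\qquad\mathcal G=\{\lfloor\xi^s(x)\rfloor\colon x\in D\}\subseteq\{0,\dots,q-1\}^d .
\]
On a ball of radius $\eps$ each coordinate of $\xi^s$ ranges over an interval of length $2d$. Hence $|\mathcal G|\le n$. For $p\in\mathcal G$ choose $x_p\in D$ with $\lfloor\xi^s(x_p)\rfloor=p$, and let $y(p)=\lfloor\varphi(x_p)/h\rfloor\in\{0,\dots,q-1\}$. For distinct $p,p'\in\mathcal G$ and for $x\in D$ we have
\begin{align}
|y(p)-y(p')|&\le1+d(\|p-p'\|_\infty+1)\le3d\|p-p'\|_\infty,\label{eq:ylip}\\
|h\,y(\lfloor\xi^s(x)\rfloor)-\varphi(x)|&\le h+dh\le2\eps.\label{eq:yerr}
\end{align}
Let $S_i$ be the set of $i$-th coordinates of the points of $\mathcal G$. In Steps 2 and 3 we find $\phi_i\colon S_i\to\N_0$ with two properties. First, $t(p)=\sum_i\phi_i(p_i)$ is injective on $\mathcal G$. Second, the functions $\tilde\phi_1,\dots,\tilde\phi_d$ and $\tilde g$ are admissible, where $g\colon t(\mathcal G)\to\Z$ is given by $g(t(p))=y(p)$.

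\emph{Step 2: cases (a) and (b).} Let $v$ be uniformly distributed on $\{1,\dots,n^2\}^d$. Let $p\ne p'$, and let $i$ maximize $|p_i-p'_i|$. Given the other coordinates of $v$, at most one value of $v_i$ violates
\begin{equation}\label{eq:proj}
|\langle v,p-p'\rangle|\ge\tfrac12\|p-p'\|_\infty .
\end{equation}
There are fewer than $n^2$ pairs, so some $v$ satisfies \eqref{eq:proj} for all $p,p'\in\mathcal G$. Put $\phi_i(k)=v_ik$. Then $t$ is injective, and $g$ is $6d$-Lipschitz by \eqref{eq:ylip}.

Let $A=dnq$, so that $S_i$ and $t(\mathcal G)$ are contained in $\{0,\dots,nA\}$. In case (b), \eqref{eq:Delta} gives $\ln A=O(\Delta+\ln N)=O(wL\ln B)$. In both cases Proposition~\ref{prop:step} therefore applies to $g$ and to the identity on $S_i$. As $v_i\le n^2\le B^{O(1)}$, the functions $\tilde\phi_i$ are admissible as well.

\emph{Step 3: case (c).} Let $J=\lceil N^{1/d}\rceil$ and $m=\lceil q/J\rceil$. Then $J^d\le n$, $q\le mn$, and $m\le(d+3)e^{\Delta/d}$. Write $p\in\mathcal G$ as $p=m\alpha+\beta$ with $\alpha\in\{0,\dots,J-1\}^d$ and $\beta\in\{0,\dots,m-1\}^d$. Put
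\[
\phi_i(p_i)=m^dJ^{i-1}\alpha_i+m^{i-1}\beta_i .
\]
Each $\phi_i$ is increasing, $t$ is injective, and $0\le\phi_i(p_i)\le t(p)<m^dJ^d\le m^dn$.

If $\mathcal G$ is listed by increasing $t$, then the vectors $\alpha$ appear in non-decreasing order of $\sum_iJ^{i-1}\alpha_i$. The path through all of $\{0,\dots,J-1\}^d$ in this order has $\ell^\infty$-length at most $2J^d$. Indeed, it has at most $J^d$ steps of length one and at most $J^{d-1}$ other steps, each of length at most $J$. Since $\|p-p'\|_\infty\le m\|\alpha-\alpha'\|_\infty+m$, the path through $\mathcal G$ has $\ell^\infty$-length at most $3mn$. By \eqref{eq:ylip}, the variation of $g$ is at most $q+9dmn\le10dmn$.

Let $A=10dm^d$. Then $\ln A=O(\Delta)$. The domains of $g$ and of the $\phi_i$ lie in $\{0,\dots,nA\}$, and their variations are at most $nA$. So Proposition~\ref{prop:step}(c) applies to all these functions.

\emph{Step 4: the median.} By Lemma~\ref{lem:calc}\ref{it:scale} there is an admissible $F_s\colon\R^d\to\R$ with
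\[
F_s(x)=h\,\tilde g\Bigl(\textstyle\sum_i\tilde\phi_i(\xi^s_i(x))\Bigr)=h\,y(\lfloor\xi^s(x)\rfloor)
\]
for all $x\in D$ such that every coordinate of $\xi^s(x)$ lies in $\Z+[0,1-\frac1w]$. Fix $x\in D$. As $w\ge2d+1$, each coordinate violates this condition for at most one $s$. By \eqref{eq:yerr}, at least $d+1$ of the numbers $F_0(x),\dots,F_{2d}(x)$ are within $2\eps$ of $\varphi(x)$. The same is then true of their median. The median is a fixed expression in maxima and minima, so $F=\fc_{0,1}(\operatorname{median}(F_0,\dots,F_{2d}))$ has the required properties.
\end{proof}

\subsection{Necessary conditions}

\begin{theorem}\label{thm:nec}
For every $d\in\N$ there exists $c\ge1$ with the following property. Let $W\ge\max\{2,d\}$, $H\in\N$, $R\ge1$, $\eps\in(0,1]$, and $N\in\N\cap[1,\eps^{-d}]$. Assume that for every $D\subseteq[0,1]^d$ with $1\le|D|\le N$ and every $1$-Lipschitz $\varphi\colon D\to[0,1]$ there is $\theta\in[-R,R]^{\fd}$ with $\|\sN^\theta-\varphi\|_D\le4\eps$. Then one of the following holds:
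\begin{enumerate}[label=(\Alph*)]
\item $N\le cWH$,
\item $N\le cW^2H$ and $\Delta\le cWH^2\ln(WR)$,
\item $N\Delta\le cW^2H^2\ln(WR)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $\Gamma=H\ln(WR)$. We may assume $N\ge\max\{63^d,2WH+3\}$, since otherwise (A) holds.

Place the set of Lemma~\ref{lem:scales} with $U=WH$ on the first coordinate axis. The hypothesis gives $4\eps\ge\rho^U/(16\sqrt{2U+3})$. Hence
\begin{equation}\label{eq:nec1}
\Delta\le\ln3+d\ln(1/\eps)=O(WH\Gamma).
\end{equation}

Next let $J=\lfloor N^{1/d}/63\rfloor\ge1$, so that $126^{-d}N\le J^d\le N$. Since $\eps^{-d}/N\ge1$,
\[
\frac1{21\eps J}\ge3\Bigl(\frac{\eps^{-d}}N\Bigr)^{1/d}\ge e^{\Delta/d}.
\]
We also have $\fd=O(W^2H)$ and $\ln(2R\Lambda)=O(\Gamma)$. Lemma~\ref{lem:volume} and \eqref{eq:Delta} therefore yield
\begin{equation}\label{eq:nec2}
N\Delta=O\bigl(W^2H(\Gamma+\Delta+\ln N)\bigr).
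\end{equation}
Dividing by $\Delta$ and using $\ln N\le\sqrt N$ gives $\sqrt N=O(W^2H\Gamma)$. Thus $\ln N=O(\Gamma)$, and \eqref{eq:nec2} becomes $N\Delta=O(W^2H(\Gamma+\Delta))$. If $\Delta\le\Gamma$, this is (C). If $\Delta>\Gamma$, it gives $N=O(W^2H)$, which together with \eqref{eq:nec1} is (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
For $R\in[1,W]$ we have $\ln W\le\ln(WR)\le2\ln W$. Choose $c$ larger than twice the constants in Theorems~\ref{thm:suff} and~\ref{thm:nec}. Then item~(i) follows from Theorem~\ref{thm:suff}, and item~(ii) follows from Theorem~\ref{thm:nec} by contraposition.
\end{proof}

\subsection{Consequences for the overall error}\label{sec:error}

\begin{cor}\label{cor:overall}
Let $d,c,W,H,R,\eps,N,\kappa$ be as in Theorem~\ref{thm:intro}, with $c\ge d$, and let $\Lambda$ be as in Proposition~\ref{prop:lip}. Let $K,M\in\N$. Let $D\subseteq[0,1]^d$ be compact and covered by $N$ closed balls of radius $\eps$, and let $\varphi\colon D\to[0,1]$ be $1$-Lipschitz. Let $(X_m,Y_m)$, $m\in\{1,\dots,M\}$, be i.i.d.\ random variables with values in $D\times[0,1]$ and with $\E[Y_1|X_1]=\varphi(X_1)$ almost surely. Let $\Theta_1,\dots,\Theta_K$ be i.i.d.\ and uniformly distributed on $[-R,R]^{\fd}$. Let $\Xi$ be the first of these vectors at which
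\[
\mathfrak E(\theta)=\frac1M\sum_{m=1}^M|\sN^\theta(X_m)-Y_m|^2
\]
is smallest, and let $\mathfrak p=\P\bigl(\int_D|\sN^\Xi-\varphi|^2\,d\P_{X_1}>16\eps^2\bigr)$.
\begin{enumerate}
\item If $\kappa\le1/c$, then
\[
\mathfrak p\le\exp\Bigl(-K\Bigl(\frac{\eps^2}{R\Lambda}\Bigr)^{\fd}\Bigr)+2\exp\Bigl(\fd\ln\Bigl(\frac{8R\Lambda}{\eps^2}\Bigr)-8\eps^4M\Bigr).
\]
\item If $\kappa\ge c$, then $D$, $\varphi$, and the law of $(X_1,Y_1)$ can be chosen such that $\mathfrak p=1$ for all $K$ and $M$. This remains true if $\Xi$ is replaced by any random variable with values in $[-R,R]^{\fd}$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:overall}]
For item~(i), Theorem~\ref{thm:intro} provides $\vartheta\in[-R,R]^{\fd}$ with $\sup_D|\sN^\vartheta-\varphi|\le2\eps$. Let $Z=\sup_{\theta\in[-R,R]^{\fd}}|\mathfrak E(\theta)-\E[\mathfrak E(\theta)]|$. The error decomposition in \cite[Lemma~4.3]{BJK} states that
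\begin{equation}\label{eq:decomp}
\int_D|\sN^\Xi-\varphi|^2\,d\P_{X_1}\le\int_D|\sN^\vartheta-\varphi|^2\,d\P_{X_1}+\bigl[\mathfrak E(\Xi)-\mathfrak E(\vartheta)\bigr]+2Z .
\end{equation}
By Proposition~\ref{prop:lip}, $\mathfrak E$ is $2\Lambda$-Lipschitz for $\|\cdot\|_\infty$. In the present setting, \cite[Lemmas~3.23 and~3.21]{BJK} therefore state for all $\delta>0$ that
\begin{align*}
\P\bigl(\mathfrak E(\Xi)-\mathfrak E(\vartheta)>\delta\bigr)&\le\exp\bigl(-K\min\{1,(\delta/(4R\Lambda))^{\fd}\}\bigr),\\
\P(Z\ge\delta)&\le2\max\{1,(32R\Lambda/\delta)^{\fd}\}\exp(-\delta^2M/2).
\end{align*}
Take $\delta=4\eps^2$. Outside these two events the right-hand side of \eqref{eq:decomp} is at most $16\eps^2$. This proves item~(i).

For item~(ii), take $D$ and $\varphi$ from Theorem~\ref{thm:intro}(ii). Let $X_1$ be uniformly distributed on $D$ and let $Y_1=\varphi(X_1)$. Then $\int_D|\sN^\theta-\varphi|^2\,d\P_{X_1}>16\eps^2$ for every $\theta\in[-R,R]^{\fd}$.
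\end{proof}

\end{document}
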